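# On the Condition Numbers for Which the Multi-Block ADMM Converges with Every Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Ma and Zhang proved that the alternating direction method of multipliers (ADMM) with $N$ blocks converges linearly under strong convexity, smoothness and rank conditions, provided that the penalty parameter is small. For $N=2$ this proviso is unnecessary. We study how far it can be removed for general $N$, in terms of a block condition number that accounts for both the function and its constraint matrix. For strongly convex quadratic objectives and matrices of full row rank, we find the exact limit. There is an explicit constant $\kappa_\star$, numerically about $25.4$, such that the ADMM converges linearly for every $N$ and every penalty if no block has condition number above $\kappa_\star$. Any larger bound admits divergent examples with identity constraint matrices, once $N$ is large. For nonquadratic objectives we prove global linear convergence, for every $N$ and every penalty, when blocks $2,\ldots,N$ are smooth, strongly convex and of full row rank, with condition numbers at most $2$. The first block need only be convex with solvable subproblems. We do not determine the best constant in this second result.

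## 1 Introduction

This paper concerns the choice of the penalty parameter when the ADMM is applied to the separable problem

$$\min\ \sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\qquad \sum_{i=1}^N A_ix_i=b. \tag{1.1}$$

Here $N\ge2$, $A_i\in\mathbf R^{p\times n_i}$, and each $f_i$ is closed, proper and convex. For a penalty $\gamma>0$, let

$$\mathcal L_\gamma(x;\lambda)=\sum_i f_i(x_i)-\Big\langle\lambda,\sum_iA_ix_i-b\Big\rangle+\frac\gamma2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

The unmodified ADMM is the iteration

$$\begin{aligned}x_i^{k+1}&\in\operatorname*{argmin}_{x_i}\ \mathcal L_\gamma(x_1^{k+1},\ldots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\ldots,x_N^k;\lambda^k),\quad i=1,\ldots,N,\\ \lambda^{k+1}&=\lambda^k-\gamma\Big(\sum_iA_ix_i^{k+1}-b\Big).\end{aligned} \tag{1.2}$$

For $N=2$, Deng and Yin [3] listed combinations of strong convexity, smoothness and rank conditions that give linear convergence for every $\gamma>0$. Lin, Ma and Zhang [9] extended three of these scenarios to $N\ge3$. Their theorems also require $\gamma$ to lie below a bound of order $N^{-2}$ when the blocks have comparable data. Han and Yuan [5] and Tao and Yuan [14] proved convergence under bounds of order $N^{-1}$, with $N$ and $N-2$ strongly convex functions respectively. Some restriction is needed in general, since Chen, He, Ye and Yuan [2] found a strongly convex three-block problem on which (1.2) diverges.

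Less is known about convergence for all penalties. Large penalties are safe when the last block is smooth and has the identity as its matrix [6]. For $N=3$ and $A_3=I$, Lin, Ma and Zhang [10] closed the gap between small and large penalties when $f_3$ has condition number below $1.0798$, under coercivity and column rank assumptions on the other two blocks. On the negative side, Xu and Wang [15] recently found a cycle with three identity matrices, two badly conditioned quadratics and a nonsmooth last block. These works do not say whether good conditioning can replace the restriction on $\gamma$ for general $N$, or whether the conditioning must approach $1$ as $N$ grows.

**Our contribution.** We show that a bound independent of $N$ suffices, and we determine it for quadratic problems. If $f_i$ is $\sigma_i$-strongly convex, $\nabla f_i$ is $L_i$-Lipschitz and $A_i$ has full row rank, put

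$$\kappa_i=\frac{L_i}{\sigma_i}\cdot\frac{\lambda_{\max}(A_iA_i^\top)}{\lambda_{\min}(A_iA_i^\top)}. \tag{1.3}$$

- For quadratic objectives, $\max_i\kappa_i\le\kappa_\star$ implies global linear convergence for every $N$ and $\gamma$ (Theorem 3.1). For twice continuously differentiable objectives it implies local linear convergence (Corollary 3.2).
- For general objectives, $\max_{i\ge2}\kappa_i\le2$ implies global linear convergence for every $N$ and $\gamma$ (Theorem 3.3). As in scenario 1 of [9], the first block may be nonsmooth, constrained and rank deficient.
- None of these statements holds with a constant above $\kappa_\star$ (Theorem 3.6). The divergent examples have $A_i=I_4$ and belong to all three scenarios of [9].

The constant $\kappa_\star$ comes from the isoholonomic inequality, which bounds the length of a loop of complex lines in terms of its geometric phase [7, 12]. Theorem 3.3 uses multipliers of Zames–Falb type [16] and the continuation argument of Megretski and Rantzer [11]. Such tools were applied to first-order methods in [8] and to the two-block ADMM in [13]. Our examples are rotating constructions, in the spirit of [1, 4].

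Section 2 reformulates the iteration and establishes five lemmas. Section 3 contains the convergence theorems and the example, and Section 4 states what remains open.

## 2 Preliminaries and Technical Lemmas

The following assumption is in force throughout.

**Assumption 2.1.** There is a pair $(x^*,\lambda^*)$ with $\sum_iA_ix_i^*=b$ and $A_i^\top\lambda^*\in\partial f_i(x_i^*)$ for all $i$. The subproblems in (1.2) have minimizers. For $i\ge2$, the function $f_i$ is $\sigma_i$-strongly convex, $\nabla f_i$ is $L_i$-Lipschitz, and $A_i$ has full row rank.

**Notations.** Complex inner products are linear in the first argument, and $\mathrm i$ is the imaginary unit. For a sequence $v$, let $\Delta v^k=v^k-v^{k-1}$. Norms and inner products of sequences are those of $\ell^2$, and a subscript $K$ restricts the sum to $k\le K$. The letters $c,C$ denote positive constants that may depend on the problem and on $\gamma$, but not on the sequences or on $K$.

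Define

$$u_i^k=\gamma A_i(x_i^k-x_i^*),\qquad y_i^k=\lambda^k-\lambda^*+\sum_{j>i}\Delta u_j^k,$$

$$\phi_i(y)=\gamma f_i^*\big(A_i^\top(\lambda^*+y)\big)-\gamma\langle A_ix_i^*,y\rangle,$$

where $f_i^*$ is the convex conjugate. Each $\phi_i$ is closed, proper and convex, with $0\in\partial\phi_i(0)$. For $i\ge2$ it is $s_i$-strongly convex with an $\ell_i$-Lipschitz gradient, where

$$s_i=\gamma\lambda_{\min}(A_iA_i^\top)/L_i,\qquad \ell_i=\kappa_is_i .$$

The optimality condition of the $i$th subproblem is $A_i^\top(\lambda^*+y_i^k)\in\partial f_i(x_i^k)$, which implies $u_i^k\in\partial\phi_i(y_i^k)$. We therefore study the system

$$\begin{aligned}&u_i^k\in\partial\phi_i(y_i^k) &&(1\le i\le N),\\ &y_{i-1}=y_i+\Delta u_i+d_i &&(2\le i\le N),\\ &\Delta y_N=-\textstyle\sum_{i=1}^Nu_i+d_1,\end{aligned} \tag{2.1}$$

in which all sequences vanish for $k\le0$ and the input $d$ is square summable. The ADMM iterates with $k\ge1$ solve (2.1) when the initial point is placed in the input: take $d_1^1=\lambda^0-\lambda^*$, $d_i^1=-\gamma A_i(x_i^0-x_i^*)$ for $i\ge2$, and $d^k=0$ for $k>1$.

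The linear equations in (2.1) express $y_i^k+u_i^k$ through $d^k$, the variables at time $k-1$, and $u_1^k,\ldots,u_{i-1}^k$. Applying the resolvent of $\partial\phi_i$ shows that (2.1) has exactly one solution, whose values up to time $K$ depend only on $d^1,\ldots,d^K$.

Put $\mathcal N_K=\|y\|_K+\|u\|_K+\|d\|$. From $\|y_N^k\|\le\|u_N^k\|/s_N$ and the linear equations,

$$\mathcal N_K\le C\Big(\sum_{i\ge2}\|u_i\|_K+\|d\|\Big). \tag{2.2}$$

We call (2.1) *stable* if $\mathcal N_\infty\le C\|d\|$ for all inputs. The first lemma is an estimate of the usual small-penalty kind, from which our continuation arguments will start.

**Lemma 2.2.** *Every solution of (2.1) satisfies*

$$\sum_{i\ge2}\frac{\|u_i\|_K^2}{\ell_i}\le\sum_{2\le i<j}\|u_i\|_K\|\Delta u_j\|_K+C\|d\|\mathcal N_K. \tag{2.3}$$

*If $\sum_{i\ge2}\ell_i\le1$, then (2.1) is stable.*

*Proof.* We have $\langle u_1^k,y_1^k\rangle\ge0$ by monotonicity, and $\langle u_i^k,y_i^k\rangle\ge\|u_i^k\|^2/\ell_i$ for $i\ge2$ by cocoercivity. Add these inequalities and substitute $y_i=y_N+\sum_{j>i}(\Delta u_j+d_j)$. With $U=\sum_{i\ge2}u_i$, this gives (2.3) with the additional terms

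$$\langle u_1+U,y_N\rangle_K+\langle u_1,\Delta U\rangle_K$$

on the right. Since $\langle\Delta y_N,y_N\rangle_K\ge\frac12\|\Delta y_N\|_K^2$, the first of them is at most $-\frac12\|u_1+U\|_K^2+C\|d\|\mathcal N_K$. Moreover,

$$-\tfrac12\|u_1^k+U^k\|^2+\langle u_1^k,\Delta U^k\rangle=-\tfrac12\|u_1^k+U^{k-1}\|^2+\tfrac12\|U^{k-1}\|^2-\tfrac12\|U^k\|^2,$$

and the sum of this expression over $k\le K$ is nonpositive. This proves (2.3).

If $\sum_{i\ge2}\ell_i\le1$, then $\|\Delta u_j\|_K\le2\|u_j\|_K$ and the Cauchy–Schwarz inequality bound the double sum in (2.3) by

$$\Big(\sum_{i\ge2}\|u_i\|_K\Big)^2-\sum_{i\ge2}\|u_i\|_K^2\le\sum_{i\ge2}\frac{\|u_i\|_K^2}{\ell_i}-\sum_{i\ge2}\|u_i\|_K^2 .$$

Hence $\sum_{i\ge2}\|u_i\|_K^2\le C\|d\|\mathcal N_K$, and (2.2) gives stability. ∎

Next we consider oscillations of a single frequency $\theta$. On sequences proportional to $e^{\mathrm ik\theta}$, the operator $\Delta$ is multiplication by $w=1-e^{-\mathrm i\theta}$. Without input, the linear equations in (2.1) become

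$$y_{i-1}=y_i+wu_i\quad(1\le i\le N),\qquad wy_N=-\sum_{i=1}^Nu_i, \tag{2.4}$$

where the equation for $i=1$ defines $y_0$. Adding these equations gives

$$y_0=Ry_N,\qquad R:=1-w^2=e^{-\mathrm i\theta}(1+w). \tag{2.5}$$

By conjugation it suffices to treat $\theta\in[0,\pi]$. Write

$$w=\alpha+\mathrm i\beta,\qquad \varphi=\arg(1+w),\qquad \chi=\theta-\varphi,\qquad g=\tfrac12\ln(1+4\alpha).$$

Then $\alpha=1-\cos\theta$, $\beta=\sin\theta$, $|w|^2=2\alpha$ and $R=e^{g-\mathrm i\chi}$. For $\theta>0$ we have $\operatorname{Re}(1/w)=\frac12$ and $\arg w=(\pi-\theta)/2$. Differentiation in $\theta$ gives $g'=2\beta/|R|^2$ and $\chi'=6\alpha/|R|^2$. In particular, $\chi$ increases from $0$ to $\pi$.

**Definition 2.1.** For $\theta\in(0,\pi]$, let

$$\tau=\frac g\alpha,\qquad\Omega=\chi+\beta\tau,\qquad h(\theta)=\frac{\Omega(2\pi-\Omega)}{2\alpha\tau^2}.$$

The constant $\kappa_\star>1$ is defined by

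$$\frac{(\kappa_\star-1)^2}{4\kappa_\star}=\min_{0<\theta\le\pi}h(\theta).$$

**Lemma 2.3.** *We have $0<\Omega<2\pi$, the minimum above is attained, and $20<\kappa_\star<25.5$.*

*Proof.* Let $\varrho=|w|\tau=\ln(1+2|w|^2)/|w|$. The maximum of this function of $|w|$ is attained near $1.40$ and is less than $1.139$. Since $g\le\sinh g=2\alpha/|R|\le6\alpha/|R|^2$,

$$\Big(g\tan\frac\theta4\Big)'\le\frac{g'}2\tan\frac\theta2+\frac g2\le\frac{4\alpha}{|R|^2}\le\chi'.$$

Thus $\chi\ge g\tan(\theta/4)=(|w|-\beta)\tau$, and so $\varrho\le\Omega\le\pi+\varrho<2\pi-\varrho$. It follows that

$$h(\theta)\ge2\pi/\varrho-1>19^2/80 .$$

This lower bound tends to infinity as $\theta\to0$, so the minimum is attained and $\kappa_\star>20$. At $\theta=\pi/3$ we have $\tau=\ln3$ and $\Omega=\pi/6+(\sqrt3/2)\ln3$. Hence $h(\pi/3)<5.877<24.5^2/102$, which gives $\kappa_\star<25.5$. ∎

Numerical minimization gives $\theta\approx0.99$ and $\kappa_\star\approx25.4$. No proof uses these two approximations.

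The next lemma is the isoholonomic inequality [7, 12]. We include a short proof.

**Lemma 2.4.** *Let $v:[0,1]\to\mathbf C^p$ be a continuous, piecewise smooth curve with $\|v\|=1$, $\langle v',v\rangle=0$ and $v(1)=e^{-\mathrm i\omega}v(0)$. Its length $\Lambda$ satisfies $\Lambda^2\ge\omega(2\pi-\omega)$.*

*Proof.* Parametrize $v$ with constant speed and expand $v(s)=\sum_{n\in\mathbf Z}v_ne^{\mathrm i\xi_ns}$, where $\xi_n=2\pi n-\omega$. Parseval's identity gives

$$\sum\|v_n\|^2=1,\qquad\sum\xi_n\|v_n\|^2=0,\qquad\sum\xi_n^2\|v_n\|^2=\Lambda^2 .$$

Now multiply the inequality $(\xi_n+\omega)(\xi_n+\omega-2\pi)=4\pi^2n(n-1)\ge0$ by $\|v_n\|^2$ and sum over $n$. ∎

The last two lemmas are needed only for nonquadratic problems. For parameters $\eta,\eta_1\ge0$, define the quadratic forms

$$\begin{aligned}D_1(u,y)&=-\eta_1\operatorname{Re}\langle u,y\rangle,\\ D_i(u,y)&=(1+\eta)\Big(\frac{\|u\|^2}{s_i}+2s_i\|y\|^2\Big)-(2+3\eta)\operatorname{Re}\langle u,y\rangle,\qquad i\ge2 .\end{aligned}$$

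**Lemma 2.5.** *Suppose that $\kappa_i\le2$ for $i\ge2$. Every square summable solution of (2.1) satisfies*

$$2\langle\Delta u_i,y_i\rangle\ge D_i(\Delta u_i,\Delta y_i),\qquad i=1,\ldots,N.$$

*Proof.* Let $v,q$ be square summable sequences that vanish for $k\le0$, with $v^k\in\partial\psi(q^k)$ for all $k$ and some convex $\psi$. Cyclic monotonicity along $q^0,\ldots,q^K,0$ gives

$$\sum_{k<K}\langle v^k,q^k-q^{k+1}\rangle+\langle v^K,q^K\rangle\ge0 .$$

Letting $K\to\infty$, and using ordinary monotonicity as well, we obtain

$$\langle\Delta v,q\rangle\ge0,\qquad\langle\Delta v,\Delta q\rangle\ge0. \tag{2.6}$$

This settles the case $i=1$.

Let $i\ge2$ and drop the index. The function $\psi=\phi-\frac s2\|\cdot\|^2$ is convex with an $s$-Lipschitz gradient, so $s\psi^*-\frac12\|\cdot\|^2$ is convex. The latter function has the subgradient $q=2sy-u$ at $v=u-sy$. Passing to its conjugate, we see that (2.6) applies to this pair. By the identity $\langle\Delta u,y\rangle+\langle u,\Delta y\rangle=\langle\Delta u,\Delta y\rangle$, the two inequalities become

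$$2\langle\Delta u,y\rangle\ge\frac{\|\Delta u\|^2}s+2s\|\Delta y\|^2-2\langle\Delta u,\Delta y\rangle,$$

$$0\ge\frac{\|\Delta u\|^2}s+2s\|\Delta y\|^2-3\langle\Delta u,\Delta y\rangle .$$

Add $\eta$ times the second to the first. ∎

**Lemma 2.6.** *Let $t=\sum_{i\ge2}s_i$. Suppose that either*

*(i) $t\ge15/7$ and $(\eta,\eta_1)=(2/3,0)$, or*

*(ii) $1/2\le t\le15/7$ and $(\eta,\eta_1)=(4,3)$.*

*Then, for every $\theta\in[0,\pi]$, the form*

$$\mathcal D=\sum_{i=1}^N\big(D_i(u_i,y_i)+\|u_i\|^2\big)-2\|y_N\|^2$$

*is positive on all nonzero complex solutions of (2.4).*

*Proof.* The coordinates decouple, so we may take $p=1$. A solution of (2.4) is determined by $(y_N,u_2,\ldots,u_N)$.

(i) For $i\ge2$, put $m_i=\frac65s_i$ and write $u_i=m_i(y_i+e_i)$. Then $D_i=2m_i|e_i|^2+\frac{14}{15}s_i|y_i|^2$. Also,

$$|y_{i-1}|^2\ge|y_i|^2+m_i|w|^2|y_i|^2+2m_i\operatorname{Re}(we_i\bar y_i)\ge|y_i|^2-m_i|e_i|^2 .$$

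With $E=\sum m_i|e_i|^2$, we get $|y_i|^2\ge|y_N|^2-E$ for $i\ge2$. Therefore

$$\sum_iD_i\ge2E+2\max\{|y_N|^2-E,0\}\ge2|y_N|^2,$$

and $\mathcal D\ge\sum|u_i|^2$. If all $u_i$ vanish, then all $y_i$ are equal and $\mathcal D=(\frac{10}3t-2)|y_N|^2>0$.

(ii) Now put $m_i=\frac75s_i$, and again write $u_i=m_i(y_i+e_i)$. Then $D_i\ge7m_i|e_i|^2$. In the rest of the proof, sums and products run over indices in $\{2,\ldots,N\}$. Let

$$T=\sum m_i\in[\tfrac7{10},3],\qquad\Pi_i=\prod_{j<i}(1+m_jw),\qquad\Pi=\prod_j(1+m_jw),$$

$$S=\sum m_i\Pi_i,\qquad J=\sum m_i|\Pi_i|^2 .$$

Telescoping, together with $|1+m_iw|^2\ge1+2\alpha m_i$, gives

$$\Pi=1+wS,\qquad J\ge T,\qquad2\alpha J\le|\Pi|^2-1. \tag{2.7}$$

For $U=\sum u_i$, the equations (2.4) yield

$$U=Sy_N+\sum m_i\Pi_ie_i,\qquad y_1=y_N+wU,\qquad u_1=-(wy_N+U).$$

If $y_N=0$, then $D_1=3\alpha|U|^2\ge0$ and $\mathcal D\ge\sum|u_i|^2>0$. Otherwise normalize $y_N=1$. By the Cauchy–Schwarz inequality, $\mathcal D\ge\frac7J|U-S|^2+F(U)$, where

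$$\begin{aligned}F(U)&=|w+U|^2+3\operatorname{Re}\big[(w+U)\overline{(1+wU)}\big]-2\\&=(1+3\alpha)|U|^2+2\operatorname{Re}(\bar GU)+5\alpha-2,\qquad G=w+\tfrac32(1+2\alpha).\end{aligned}$$

We have $|G|^2-(1+3\alpha)(5\alpha-2)=\frac{17}4+15\alpha$. Minimizing over $U$ therefore gives

$$\mathcal D\ge\frac{7\,\Xi}{7+(1+3\alpha)J},\qquad\Xi:=F(S)-\frac{17+60\alpha}{28}J .$$

It remains to show that $\Xi>0$. Let $\Theta=\chi+\sum\arg(1+m_iw)$, which is an argument of $\Pi\bar R$. We shall use

$$0\le\arg(1+m_iw)\le m_i\beta,\qquad\beta/|R|=\sin\varphi\le\varphi\le\beta. \tag{2.8}$$

*Case 1: $\Theta\le\pi/2$.* Put $r_i=\operatorname{Re}[(1+\bar w)\Pi_i]$ and $S_i=\sum_{j<i}m_j\Pi_j$. Expanding with $\Pi_i=1+wS_i$ gives

$$\operatorname{Re}[(w+S_i)\bar\Pi_i]=\alpha+\tfrac12(|\Pi_i|^2-1)+\sum_{j<i}m_jr_j. \tag{2.9}$$

This also holds for $i=N+1$, where $S_i=S$ and $\Pi_i=\Pi$. Summing the increments of $|w+S_i|^2$ and using (2.9), we find

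$$|w+S|^2=2\alpha+J-(1-2\alpha)T+\sum m_i^2|\Pi_i|^2+2\sum_{j<i}m_im_jr_j. \tag{2.10}$$

In the present case $\arg\Pi_i\in[0,\pi/2]$, so $r_i=|R||\Pi_i|\cos(\arg\Pi_i-\varphi)\ge0$.

We claim that $r_i\ge1$ whenever $\sum_{j<i}m_j\le1$. For such $i$ we have $\arg\Pi_i\le\beta$. If $|R|\le2$, then (2.8) gives $|\arg\Pi_i-\varphi|\le\varphi$, so $r_i\ge|R|\cos\varphi=1+\alpha$. If $|R|>2$, then $r_i\ge2\cos1>1$. This proves the claim.

The indices in the claim have total weight $m_i$ at least $T_0=\min\{T,1\}$. Hence (2.7), (2.9) and (2.10) give

$$F(S)\ge(1+3\alpha)J-T+T_0^2+3T_0-2,\qquad\Xi\ge T_0^2+3T_0-2-\tfrac{17}{28}T .$$

The last expression is at least $0.165$ for $T\in[\frac7{10},1]$, and at least $\frac5{28}$ for $T\in[1,3]$.

*Case 2: $\Theta>\pi/2$.* Here $\theta>0$. By (2.8), $|R|\le3$ and $T\le3$, we have $\Theta\le\theta+\frac83\sin\theta$. Maximizing over $\theta$ gives

$$\Theta\le\arccos(-\tfrac38)+\tfrac{\sqrt{55}}3<\tfrac{3\pi}2,\qquad0\le\Theta-\tfrac\theta2\le\tfrac12\arccos(-\tfrac3{16})+\tfrac{\sqrt{247}}6<\pi+\tfrac38 .$$

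Write $P=|\Pi|$. Since $w+S=(\Pi-R)/w$, these bounds imply

$$|w+S|^2\ge\frac{P^2+|R|^2}{2\alpha},$$

$$\operatorname{Re}[(w+S)\bar\Pi]=\frac{P^2}2+\frac{P|R|}{|w|}\sin\Big(\Theta-\frac\theta2\Big)\ge\frac{P^2}2-\frac{3P|R|}{8|w|}.$$

Together with (2.7), this gives

$$2\alpha\,\Xi\ge\frac{11+24\alpha}{28}P^2-\frac98\sqrt{2\alpha(1+4\alpha)}\,P+\frac{45+60\alpha}{28}.$$

This quadratic in $P$ has negative discriminant, because for $0\le\alpha\le2$,

$$\tfrac{81}{32}\alpha(1+4\alpha)\le8.2\alpha+7.3\alpha^2<\frac{495+1740\alpha+1440\alpha^2}{196}.$$

Hence $\Xi>0$. ∎

## 3 Linear Convergence of the ADMM for Every Penalty

### 3.1 Linear convergence for quadratic objectives

We write $\operatorname{cond}$ for the ratio of the extreme eigenvalues of a positive definite matrix. If $f_i$ has Hessian $Q_i$, then $\operatorname{cond}(A_iQ_i^{-1}A_i^\top)\le\kappa_i$. The hypothesis below therefore holds whenever $\max_i\kappa_i\le\kappa_\star$.

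**Theorem 3.1.** *For $i=1,\ldots,N$, let $f_i$ be quadratic with Hessian $Q_i\succ0$, let $A_i$ have full row rank, and suppose that*

$$\operatorname{cond}(A_iQ_i^{-1}A_i^\top)\le\kappa_\star. \tag{3.1}$$

*Then, for every $\gamma>0$ and every initial point, $(x^k,\lambda^k)$ converges $R$-linearly to $(x^*,\lambda^*)$.*

*Proof.* Here $u_i^k=B_iy_i^k$ with $B_i=\gamma A_iQ_i^{-1}A_i^\top$. One iteration acts on $(u_2,\ldots,u_N,y_N)$ by a matrix $M(\gamma)$ that is continuous in $\gamma$. Since $x_i^k-x_i^*=Q_i^{-1}A_i^\top y_i^k$, it suffices to show that $M(\gamma)$ has spectral radius less than $1$. Lemma 2.2 gives this for small $\gamma$. By continuity, we need only exclude eigenvalues $e^{\mathrm i\theta}$ with $\theta\in[0,\pi]$, for every $\gamma>0$.

Such an eigenvalue yields a nonzero solution of (2.4) with $u_i=B_iy_i$, and necessarily $y_N\ne0$. If $\theta=0$, then $\sum_iB_iy_N=0$, which is impossible. So $\theta>0$, and

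$$y_{i-1}=(I+wB_i)y_i\ne0,\qquad y_0=e^{g-\mathrm i\chi}y_N .$$

Define

$$\mu_i=\frac{\langle B_iy_i,y_i\rangle}{\|y_i\|^2}>0,\qquad\nu_i=\frac{\|(B_i-\mu_iI)y_i\|}{\|y_i\|},\qquad\tau_i=\int_0^{\mu_i}\frac{dr}{|1+wr|^2}.$$

Let $h_\star=\min h$ and $a_i=\lambda_{\min}(B_i)$. By (3.1), $(B_i-a_iI)(\kappa_\star a_iI-B_i)\succeq0$. This gives the Kantorovich-type bound

$$\nu_i^2\le(\mu_i-a_i)(\kappa_\star a_i-\mu_i)\le h_\star\mu_i^2. \tag{3.2}$$

The derivatives in $r$ of $\arg(1+wr)$, $\ln|1+wr|$ and $r/|1+wr|$ are, respectively,

$$\frac\beta{|1+wr|^2},\qquad\frac{\alpha(1+2r)}{|1+wr|^2},\qquad\frac{1+\alpha r}{|1+wr|^3}.$$

Therefore

$$\arg(1+w\mu_i)=\beta\tau_i,\qquad\ln|1+w\mu_i|>\alpha\tau_i,\qquad\frac{\mu_i}{|1+w\mu_i|}\le\tau_i. \tag{3.3}$$

The decomposition $y_{i-1}=(1+w\mu_i)y_i+w(B_i-\mu_iI)y_i$ is orthogonal. Hence $g=\ln(\|y_0\|/\|y_N\|)>\alpha\sum_i\tau_i$, that is,

$$0<\tau':=\sum_i\tau_i<\tau. \tag{3.4}$$

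Consider the unit vectors

$$v_i=\exp\Big(-\mathrm i\beta\sum_{j>i}\tau_j\Big)\frac{y_i}{\|y_i\|},\qquad i=0,\ldots,N.$$

By (3.2) and (3.3), $\langle v_{i-1},v_i\rangle$ is real and equals $\cos\delta_i$, where

$$\delta_i=\arctan\frac{|w|\nu_i}{|1+w\mu_i|}\le|w|\sqrt{h_\star}\,\tau_i .$$

Join $v_N,v_{N-1},\ldots,v_0$ by great-circle arcs. Consecutive inner products are real, so the resulting curve satisfies $\langle v',v\rangle=0$. Its length is at most $|w|\sqrt{h_\star}\,\tau'$, and $v_0=e^{-\mathrm i(\chi+\beta\tau')}v_N$. Lemma 2.4 gives

$$h_\star\ge\frac1{2\alpha}\Big(\frac\chi{\tau'}+\beta\Big)\Big(\frac{2\pi-\chi}{\tau'}-\beta\Big).$$

Both factors are strictly decreasing in $\tau'$, and by Lemma 2.3 they are positive on $(0,\tau]$. By (3.4), the right side exceeds $h(\theta)\ge h_\star$. This is a contradiction. ∎

**Corollary 3.2.** *Let every $f_i$ be strongly convex and twice continuously differentiable, and let every $A_i$ have full row rank. If (3.1) holds with $Q_i=\nabla^2f_i(x_i^*)$, then for every $\gamma>0$ the ADMM converges $R$-linearly from all initial points in a neighborhood of $(x^*,\lambda^*)$.*

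*Proof.* The map on $(u_2,\ldots,u_N,y_N)$ is continuously differentiable, and its Jacobian at the fixed point $0$ is $M(\gamma)$. The spectral radius of this matrix is less than $1$, so the map is a local contraction in a suitable norm. ∎

### 3.2 Global linear convergence for general objectives

**Theorem 3.3.** *Suppose that Assumption 2.1 holds and $\kappa_i\le2$ for $i=2,\ldots,N$. Then, for every $\gamma>0$ and every initial point, the sequence*

$$(A_1x_1^k,x_2^k,\ldots,x_N^k,\lambda^k)$$

*converges $R$-linearly to $(A_1x_1^*,x_2^*,\ldots,x_N^*,\lambda^*)$.*

*Proof.* We first show that (2.1) is stable. Let $t=\sum_{i\ge2}s_i$. If $t\le\frac12$, Lemma 2.2 applies. Otherwise, consider the systems obtained by replacing $\phi_i$ with $\vartheta\phi_i$ for $i\ge2$, where $\vartheta\in[1/(2t),1]$. The system at the left endpoint is stable by Lemma 2.2. All constants in Steps 1 and 2 are uniform in $\vartheta$.

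*Step 1: a bound for square summable solutions.* Choose $(\eta,\eta_1)$ as in Lemma 2.6, with $\vartheta s_i$ in place of $s_i$. In the coordinates $(y_N,u_2,\ldots,u_N)$, the form $\mathcal D$ depends continuously on $(\theta,\vartheta)$ over each of at most two compact ranges. Hence $\mathcal D\ge c\sum_i\|u_i\|^2$. By (2.5) and $|R|^2-1=2|w|^2$, every solution of (2.4) satisfies

$$\sum_{i=1}^N\big(2\operatorname{Re}\langle wu_i,y_i\rangle-|w|^2D_i(u_i,y_i)\big)=-|w|^2\mathcal D\le-c|w|^2\sum_i\|u_i\|^2. \tag{3.5}$$

Let $(y,u)$ be a square summable solution of (2.1), and write $\mathcal N=\mathcal N_\infty$. At almost every frequency, its Fourier transform $(\hat y,\hat u)$ differs by at most $C\|\hat d\|$ from the solution of (2.4) with the same $(\hat y_N,\hat u_2,\ldots,\hat u_N)$. So the inequality in (3.5) holds for $(\hat y,\hat u)$ up to an error $C\|\hat d\|(\|\hat y\|+\|\hat u\|+\|\hat d\|)$. By Parseval's identity and Lemma 2.5, the integral of its left side over $\theta\in[-\pi,\pi]$ is nonnegative. Consequently,

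$$\|\Delta u\|^2\le C\|d\|\mathcal N .$$

Inserting this into (2.3) and using (2.2), we get $\mathcal N^2\le C(\mathcal N^{3/2}\|d\|^{1/2}+\mathcal N\|d\|)$. Hence there is a constant $C_1$ with

$$\mathcal N\le C_1\|d\|. \tag{3.6}$$

*Step 2: continuation.* Suppose that the system at $\vartheta$ is stable, and let $(y,u)$ solve the system at $\vartheta'$ with input $d$. Multiply $u_2,\ldots,u_N$ by $\vartheta/\vartheta'$. The result solves the equations at $\vartheta$ with an input $\tilde d$ satisfying

$$\|\tilde d\|_K\le\|d\|+C_2|\vartheta-\vartheta'|\,\|y\|_K .$$

Setting $\tilde d^k=0$ for $k>K$ does not change the solution up to time $K$. Thus (3.6) gives

$$\|y\|_K\le C_1\|d\|+C_1C_2|\vartheta-\vartheta'|\,\|y\|_K .$$

If $|\vartheta-\vartheta'|\le1/(2C_1C_2)$, it follows that $y$ is square summable, and then so is $u$. By Step 1, the system at $\vartheta'$ is stable. Finitely many such steps reach $\vartheta=1$.

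*Step 3: the linear rate.* For the ADMM iterates, let

$$E_k=\|\lambda^k-\lambda^*\|^2+\sum_{i\ge2}\|u_i^k\|^2,\qquad V_k=\sum_{j\ge k}E_j .$$

Stability, applied with the $k$th iterate as initial point, gives $V_k\le C_3E_k$, with $C_3>1$ independent of $k$. Hence $V_{k+1}=V_k-E_k\le(1-1/C_3)V_k$, and $E_k$ decays geometrically. By (2.1), so do $u_1^k$ and all $y_i^k$. Finally, for $i\ge2$ we have $x_i^k=\nabla f_i^*(A_i^\top(\lambda^*+y_i^k))$, and $\nabla f_i^*$ is Lipschitz. ∎

**Remark 3.4.** The constraint $\sum_iA_ix_i\le b$ is handled in [9] by a nonnegative slack variable that is updated first. Theorem 3.3 shows that this method converges linearly for every penalty, provided that each original block is smooth, strongly convex and of full row rank, with $\kappa_i\le2$.

**Remark 3.5.** The matrices cannot be left out of (1.3). The strongly convex counterexample in [2] has scalar quadratic blocks, so $L_i/\sigma_i=1$ there, but its matrices $A_i$ are single columns.

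### 3.3 An example showing that $\kappa_\star$ cannot be increased

The example makes the inequalities in the proof of Theorem 3.1 asymptotically tight. Its Hessians are rotated copies of a single matrix.

**Theorem 3.6.** *Let $\kappa>\kappa_\star$. For every sufficiently large $N$, there are positive definite matrices $Q_1,\ldots,Q_N\in\mathbf R^{4\times4}$, with common eigenvalues and $\operatorname{cond}(Q_i)<\kappa$, such that the ADMM with $\gamma=1/N$ applied to*

$$\min\ \sum_{i=1}^N\tfrac12x_i^\top Q_ix_i\qquad\text{s.t.}\qquad\sum_{i=1}^Nx_i=0$$

*has a trajectory whose norm grows geometrically.*

*Proof.* Let $\theta$ minimize $h$, and take $w,R,\tau,\Omega$ at this frequency. Set

$$\rho_1=\exp\Big(\frac{\log R}N\Big),\qquad\rho_2=\rho_1e^{2\pi\mathrm i/N},\qquad\zeta_j=\frac{N(\rho_j-1)}w,$$

using the branch with $\log R=g-\mathrm i\chi=w\tau-\mathrm i\Omega$. As $N\to\infty$,

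$$\zeta_1\to\tau-\frac{\mathrm i\Omega}w,\qquad\zeta_2\to\tau+\frac{\mathrm i(2\pi-\Omega)}w .$$

The imaginary parts of these limits are $-\Omega/2<0$ and $\pi-\Omega/2>0$. For large $N$ there are thus unique weights $q_1,q_2>0$ with $q_1+q_2=1$ for which $\mu=q_1\zeta_1+q_2\zeta_2$ is real. Let $\nu=\sqrt{q_1q_2}\,|\zeta_1-\zeta_2|$. Then

$$q_2\to\frac\Omega{2\pi},\qquad\mu\to\tau,\qquad\frac{\nu^2}{\mu^2}\to h(\theta)<\frac{(\kappa-1)^2}{4\kappa}.$$

Fix any $N$ large enough that

$$\operatorname{Im}\zeta_1<0<\operatorname{Im}\zeta_2,\qquad\mu>0,\qquad\frac{\nu^2}{\mu^2}<\frac{(\kappa-1)^2}{4\kappa}. \tag{3.7}$$

With $R=1-w^2$, the quantities $\rho_j,\zeta_j,q_j,\mu,\nu$ vary continuously with $w$. We may therefore move $w$ slightly, so that $0<|1-w|<1$ while (3.7) still holds. Put $z=1/(1-w)$, so that $|z|>1$.

In $\mathbf C^2$, let $y=(\sqrt{q_1},\sqrt{q_2})^\top$ and $Z=\operatorname{diag}(\zeta_1,\zeta_2)$. Then $Zy=\mu y+\nu y^\perp$ for a unit vector $y^\perp$ orthogonal to $y$. Let $H$ be the Hermitian operator whose matrix in the basis $(y,y^\perp)$ is

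$$\begin{pmatrix}\mu&\nu\\\nu&\mu+2\nu^2/\mu\end{pmatrix}.$$

It is positive definite, $Hy=Zy$, and

$$\frac{(\operatorname{cond}H-1)^2}{4\operatorname{cond}H}=\frac{(\operatorname{tr}H)^2}{4\det H}-1=\frac{\nu^2}{\mu^2}.$$

Thus $\operatorname{cond}H<\kappa$. With the unitary matrix $W=\operatorname{diag}(1,e^{2\pi\mathrm i/N})$, define

$$H_i=W^{N-i}HW^{i-N},\qquad y_i=(\rho_1W)^{N-i}y,\qquad u_i=H_iy_i/N .$$

Since $(I+wH/N)y=\rho_1Wy$, we have $y_{i-1}=y_i+wu_i$ for $i=1,\ldots,N$. Also $y_0=(1-w^2)y_N$, and so $\sum_iu_i=-wy_N$.

Identify $\mathbf C^2$ with $\mathbf R^4$, and let $Q_i$ be the real symmetric matrix representing $H_i^{-1}$. Consider

$$x_i^k=z^kH_iy_i,\qquad\lambda^k=z^ky_N .$$

Because $\Delta z^k=wz^k$ and $\gamma=1/N$,

$$\Delta\lambda^k=-\gamma\sum_ix_i^k,\qquad Q_ix_i^k=z^ky_i=\lambda^k+\gamma\sum_{j>i}\Delta x_j^k .$$

These are the multiplier update and the optimality conditions of the strongly convex subproblems in (1.2). Hence $(x^k,\lambda^k)$ is an ADMM trajectory, and its norm is a positive multiple of $|z|^k$. ∎

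**Remark 3.7.** The iteration in Theorem 3.6 is linear with spectral radius above $1$, so it diverges from almost every initial point. Rescaling the objective produces the same behavior at any prescribed penalty.

## 4 Conclusions

The penalty restriction in [9] can be replaced by a bound on the block condition numbers (1.3) that does not depend on the number of blocks. For strongly convex quadratic problems with matrices of full row rank, the best such bound is exactly $\kappa_\star$. The same constant is sharp for local convergence when the objectives are strongly convex and twice continuously differentiable.

For global convergence with general objectives and an arbitrary convex first block, we have shown only that the best bound lies between $2$ and $\kappa_\star$. Its value remains open, as does the question of whether nonquadratic objectives can cause divergence when every block has condition number below $\kappa_\star$.

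## References

[1] C. S. Ballantine. Products of positive definite matrices III. *J. Algebra* 10, 1968.

[2] C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* 155, 2016.

[3] W. Deng and W. Yin. On the global and linear convergence of the generalized alternating direction method of multipliers. *J. Sci. Comput.* 66, 2016.

[4] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[5] D. Han and X. Yuan. A note on the alternating direction method of multipliers. *J. Optim. Theory Appl.* 155, 2012.

[6] M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.* 26, 2016.

[7] N. Hörnedal and O. Sönnerborn. Tight lower bounds on the time it takes to generate a geometric phase. *Phys. Scr.* 98, 2023.

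[8] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[9] T. Lin, S. Ma and S. Zhang. On the global linear convergence of the ADMM with multi-block variables. *SIAM J. Optim.* 25, 2015. arXiv:1408.4266.

[10] T. Lin, S. Ma and S. Zhang. Global convergence of unmodified 3-block ADMM for a class of convex minimization problems. *J. Sci. Comput.* 76, 2018. arXiv:1505.04252.

[11] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control* 42, 1997.

[12] R. Montgomery. Isoholonomic problems and some applications. *Comm. Math. Phys.* 128, 1990.

[13] R. Nishihara, L. Lessard, B. Recht, A. Packard and M. I. Jordan. A general analysis of the convergence of ADMM. *ICML*, 2015. arXiv:1502.02009.

[14] M. Tao and X. Yuan. Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization. *Adv. Comput. Math.* 44, 2018. arXiv:1609.07221.

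[15] K. Xu and X. Wang. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396, 2026.

[16] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
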